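# Convergence Rates of Sample Average Approximation for Shortfall Risk Models with an Arbitrary Set of Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preference robust shortfall risk evaluates a position by the worst loss function in an ambiguity set. Delage, Guo and Xu proved that the sample average approximation of the associated minimization problem converges exponentially fast, under conditions which force bounded costs and equi-Lipschitz loss functions. We study the rate for an arbitrary set of convex loss functions and unbounded costs. We assume a compact feasible set, costs continuous in the decision, an integrable maximal gain and a finite optimal value. The probability of an error of given size in the optimal value is shown to decay exponentially in an effective sample size, which is computed from the upper envelope of the normalized loss functions. For convex problems we prove a lower bound of the same form. The two bounds agree up to constants, an arbitrarily small change of the tolerance, and a vanishing remainder that is exponentially small when the maximal gain has an exponential moment. For convex problems this gives a necessary and sufficient condition for consistency and, under that exponential moment, one for exponential convergence. Under the same moment condition, ambiguity sets elicited from certainty equivalents of bounded lotteries always give exponential convergence. For Gaussian portfolios with an added exponential bound on the loss functions, the error probability with $N$ samples is $\exp(-\Theta(\log^2N))$.

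**Key words.** Utility-based shortfall risk measure, preference robust optimization, sample average approximation, exponential convergence, heavy tails, Helly's theorem.

## 1 Introduction

Risk measures are usually computed from samples, so it matters how often the computed value is wrong by a given amount. We consider this question for the utility-based shortfall risk (SR) of Föllmer and Schied [8]. For a financial position $Z$ and a convex non-decreasing loss function $l$, its normalized form is
$$\mathrm{SR}_l^P(Z):=\inf\{t:\mathbb E_P[l(-Z-t)]\le l(0)\}.$$
A decision maker can seldom specify $l$ exactly. Building on Armbruster and Delage [1], Delage, Guo and Xu [5] replace it by a set $L$ of plausible loss functions and define
$$\mathrm{SR}_L^P(Z):=\inf\{t:\mathbb E_P[l(-Z-t)]\le l(0)\ \text{ for all } l\in L\}.$$
Given a cost $c(x,\xi)$ and the empirical distribution $P_N$ of $N$ independent samples of $\xi$, they study the problem and its sample average approximation (SAA):
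$$\text{(PRSRP)}\quad\vartheta:=\min_{x\in X}\mathrm{SR}_L^P(-c(x,\xi)),\qquad\text{(PRSRP-N)}\quad\vartheta_N:=\min_{x\in X}\mathrm{SR}_L^{P_N}(-c(x,\xi)).$$

Their main convergence result [5, Theorem 5.2] states that $\mathrm{Prob}(|\vartheta_N-\vartheta|\ge\delta)\le Ce^{-\beta N}$, and that cluster points of the sampled solutions are almost surely optimal. It requires convex costs, a Slater condition uniform over $L$, a uniform integrability condition (C1), an equi-Lipschitz condition (C2) on $L$, and a Hölder condition (C3) on $c$. Condition (C1) forces $\xi$ to have compact support (see Remark 4.1). Condition (C2) fails for the set $L_{ce}$ elicited from certainty equivalents, for which they obtain a finite linear programming reformulation. To recover (C2) they intersect $L_{ce}$ with a set $L_{bnd}$ that limits the growth of the loss functions.

Several related results are available. Bartl and Tangpi [3] prove deviation inequalities, with explicit dependence on the tolerance, for bounded positions that are affine in the decision. They cover a single SR as well as law-invariant risk measures that satisfy a finiteness condition. For one loss function and unbounded positions, see Prashanth and Bhat [20] and Gupte, Prashanth and Bhat [10]. Krätschmer, Schied and Zähle [16] and Delbaen [6] prove consistency of empirical risk measures under Orlicz-type conditions. Upper bounds for SAA under heavy tails appear in [11, 15, 17, 19]. Bartl and Mendelson [2] and Liu and Tong [17] show that the error probability of SAA may decay only polynomially. These works give sufficient conditions, or lower bounds for selected instances. To our knowledge, none of them decides how fast a given instance of (PRSRP-N) converges, or whether it converges at all.

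In this paper we answer that question. We define a deterministic *effective sample size* $\Psi_N(t)\in[1,N]$. Under the standing assumptions listed in the abstract, Theorem 3.1 shows that for $0<\delta'<\delta<\delta''$,
$$e^{-C\Psi_N(\vartheta+\delta'')}-r_N\ \le\ \mathrm{Prob}(|\vartheta_N-\vartheta|>\delta)\ \le\ Ce^{-\beta\Psi_N(\vartheta+\delta')}+r_N .$$
The lower bound requires convexity, and the upper bound does not. The remainder $r_N$ tends to zero, and does so exponentially fast if the maximal gain has an exponential moment. The set $L$ is arbitrary, and none of the Slater condition, (C1), (C2) and (C3) is used. Theorem 3.2 turns these bounds into exact criteria for consistency and for exponential convergence of convex problems. We do not seek sharp constants or their dependence on $\delta$.

The upper bound uses truncation in the manner of Feller [7] and Nagaev [18]. The main difficulty is the lower bound, because the sampled solution can move to avoid the unfavourable observations. We show that, in a convex problem, a small error probability forces the existence of a single deterministic decision which is nearly feasible and has suitably light tails. The tool is a probabilistic form of the fractional Helly theorem [13, 14]. We prove the form we need by the sampling argument of Gärtner and Welzl [9], which also underlies the scenario approach of Calafiore and Campi [4].

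Section 2 normalizes the model and defines $\Psi_N$. Section 3 proves the two bounds and the criteria. Section 4 applies them to particular ambiguity sets, and Section 5 concludes.

## 2 Normalized loss functions and the effective sample size

As in [5], let $\mathcal L$ be the set of convex non-decreasing functions $l:\mathbb R\to\mathbb R$ that are strictly increasing on $[z_0,\infty)$ for some $z_0<0$. Let $L\subseteq\mathcal L$ be any non-empty set. Replacing each $l$ by $(l-l(0))/(l(0)-l(-1))$ does not change $\mathrm{SR}_L^P$, so we assume throughout that
$$l(0)=0,\qquad l(-1)=-1\qquad\text{for all } l\in L .$$
The *envelope* of $L$ is
$$\bar l(y):=\sup_{l\in L}l(y).$$
It is non-decreasing and lower semicontinuous, and it may take the value $+\infty$. We write $a\wedge b$ for $\min(a,b)$, and $\mathbb E$ for expectation under $P$ or its products.

**Assumption 2.1** *(a) $X\subset\mathbb R^n$ is non-empty and compact. (b) $c(x,\xi)$ is continuous in $x$ and measurable in $\xi$. (c) The maximal gain $G(\xi):=\max_{x\in X}(-c(x,\xi))^+$ is integrable. (d) $\vartheta<\infty$.*

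This assumption is in force in the whole paper. We call the problem *convex* if $X$ is convex and $c(\cdot,\xi)$ is convex for almost every $\xi$. We say that *gains are light* if $\mathbb E[e^{\theta G}]<\infty$ for some $\theta>0$.

Let $\rho(x)$ and $\rho_N(x)$ be the objective functions of (PRSRP) and (PRSRP-N), and let $S$ and $S_N$ be their sets of minimizers. Put $\Gamma_t:=2+|t|+G$. The two lemmas of this section are proved in Appendix A.

**Lemma 2.1** *The following assertions hold.*

*(i) For every $l\in L$ we have $l(y)\ge y-1$ on $\mathbb R$. Hence $l(c(x,\xi)-\tau)\ge-\Gamma_t(\xi)$ whenever $|\tau-t|\le1$.*

*(ii) For $l\in L$, $y\ge0$ and $\delta\in(0,1]$ we have $l(y)-l(y-\delta)\ge\delta$.*

*(iii) $\rho(x)\le t$ if and only if $\mathbb E[l(c(x,\xi)-t)]\le0$ for all $l\in L$. Moreover, $\rho$ is lower semicontinuous, $\vartheta$ is finite and $S\neq\emptyset$. The same is true with $P_N$ in place of $P$.*

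**Definition 2.1 (Effective sample size)** *Let $t\in\mathbb R$ and $N\ge1$. A number $\lambda\in[1,N]$ is $(t,N)$-admissible if there is an $x\in X$ such that*
$$\mathbb E[l(c(x,\xi)-t)\wedge N]\le0\qquad\text{for all } l\in L,\tag{2.1}$$
$$P\big(\bar l(c(x,\xi)-t)>s\big)\le\lambda^{-1}e^{-s/\lambda}\qquad\text{for all } s\in[\lambda,N].\tag{2.2}$$
*Let $\Psi_N(t)$ be the supremum of $N/\lambda$ over the admissible $\lambda$, and put $\Psi_N(t):=1$ if there is none.*

Note that $\Psi_N(t)$ is non-decreasing in $t$. Condition (2.1) holds whenever $\rho(x)\le t$, in particular for $x\in S$ and $t\ge\vartheta$. Condition (2.2) concerns the tail of one scalar random variable.

The next lemma takes the place of the Slater condition. Let
$$p(t):=\inf_{x\in X}P(c(x,\xi)>t).$$

**Lemma 2.2** *If $p(t)=0$, then $\vartheta_N\le t$ almost surely and $\Psi_N(t')=N$ for all $t'\ge t$. If $p(t)>0$, $\delta\in(0,1]$ and $N\ge2(1+\mathbb E\Gamma_t)/p(t)$, then*
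$$\mathbb E[l(c(x,\xi)-t-\delta)\wedge N]\le\mathbb E[l(c(x,\xi)-t)\wedge N]-\delta p(t)/2$$
*for all $x\in X$ and $l\in L$ with $\mathbb E[l(c(x,\xi)-t)\wedge N]\le1$.*

## 3 Sample average approximation of (PRSRP)

Let $\xi^1,\xi^2,\dots$ be independent with law $P$, and write $P_Nf:=N^{-1}\sum_{i\le N}f(\xi^i)$. A non-negative sequence $(r_N)$ is called *negligible* if it tends to zero and, when gains are light, is $O(e^{-bN})$ for some $b>0$. Constants and negligible sequences may depend on the problem and on the thresholds in a statement. The constants never depend on $N$.

The set $L$ is separable under locally uniform convergence, so suprema over $L$ of finite sums can be taken over a countable subset. Measurability of the random sets and selections below then follows from the standard rules in [21, Chapter 14].

### 3.1 Two auxiliary lemmas

The first lemma treats all monotone functions at once, which removes the need for a net of $L$.

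**Lemma 3.1** *Let $Y_1,\dots,Y_m$ be independent with law $Q$ on $\mathbb R$, or drawn without replacement from a finite population with empirical law $Q$. Let $a\in(0,1]$ and $b>0$. With probability at least $1-2e^{-abm}$, for every $u>0$ and every non-decreasing $g:\mathbb R\to[0,u]$,*
$$\frac1m\sum_{i=1}^m g(Y_i)\le(1+a)\int g\,dQ+bu .$$

**Proof.** Consider first a population $y_1\ge\dots\ge y_M$, and let $q:=m/M$. Select each index independently with probability $q$, and let $W_k$ count the selected indices among the first $k$. Since $e^a-1\le a(1+a)$, the process $\exp(a(W_k-(1+a)qk))$ is a supermartingale. By Ville's maximal inequality,
$$W_k\le(1+a)qk+bm\qquad\text{for all } k\tag{3.1}$$
fails with probability at most $e^{-abm}$.

A binomial variable with integer mean has that mean as its median [12]. So at least $m$ indices are selected with probability at least $1/2$. On that event, a randomly chosen $m$-subset of the selected indices is uniformly distributed, and its counts are at most $W_k$. Hence, for a uniform $m$-subset, (3.1) fails with probability at most $2e^{-abm}$.

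Put $d_k:=g(y_k)-g(y_{k+1})$ for $k<M$ and $d_M:=g(y_M)$. These numbers are non-negative and sum to at most $u$. Multiplying (3.1) by $d_k$ and summing gives the claim.

In the independent case, extend the sample to $Y_1,\dots,Y_M$. Conditionally on the empirical law $Q_M$, the first $m$ variables are a sample without replacement, so the claim holds with $Q_M$ in place of $Q$. By the Glivenko–Cantelli theorem, $u^{-1}|\int g\,dQ_M-\int g\,dQ|\to0$ almost surely, uniformly in $g$ and $u$. Now let $M\to\infty$. ■

From here on, $d:=n+1$.

**Lemma 3.2** *Let $X_0\subset\mathbb R^n$ be non-empty, compact and convex. Let $K_1,K_2,\dots$ be independent, identically distributed random compact convex sets, possibly empty. If $\mathrm{Prob}(X_0\cap K_1\cap\dots\cap K_d=\emptyset)\le q$, then there is an $x\in X_0$ with $\mathrm{Prob}(x\notin K_1)\le8q^{1/d}$.*

**Proof.** Replace $K_i$ by $X_0\cap K_i$. The function $x\mapsto\mathrm{Prob}(x\notin K_1)$ is lower semicontinuous by Fatou's lemma. Let $\pi$ be its minimum over $X_0$; we may assume $\pi>0$. Put $r:=\lfloor2d/\pi\rfloor$ and $I:=\{1,\dots,r+1\}$.

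For $J\subseteq I$ let $K_J:=\bigcap_{i\in J}K_i$, and let $x_J$ be its point of least norm when it is non-empty. Call $i\in I$ *critical* if $K_{I\setminus\{i\}}\ne\emptyset$ and $x_{I\setminus\{i\}}\notin K_i$. We claim that at most $d$ indices are critical.

If $K_I=\emptyset$, Helly's theorem gives a set $J$ with $|J|\le d$ and $K_J=\emptyset$, and every critical index lies in $J$. Otherwise, apply Helly's theorem to the sets $K_i$ and the open ball $\{\|x\|<\|x_I\|\}$. It gives a set $J$ with $|J|\le n$ such that $K_J$ misses the ball. For $i\notin J$, uniqueness of the point of least norm gives $x_{I\setminus\{i\}}=x_I$, so $i$ is not critical. This proves the claim.

By independence and exchangeability,
$$\pi\,\mathrm{Prob}(K_{\{1,\dots,r\}}\ne\emptyset)\le\mathrm{Prob}(r+1\text{ is critical})\le\frac d{r+1}\le\frac\pi2 .$$
So the first $r$ sets have empty intersection with probability at least $1/2$. Helly's theorem and a union bound give
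$$\tfrac12\le\binom rd q\le(2e/\pi)^dq .$$
Since $d\ge2$, we obtain $\pi\le2e\sqrt2\,q^{1/d}\le8q^{1/d}$. ■

### 3.2 Underestimation and overestimation of the risk

We begin with underestimation, which depends only on the gains.

**Proposition 3.1** *Let $X'\subseteq X$ be non-empty and compact, and let $t<\min_{X'}\rho$. Then $\mathrm{Prob}(\min_{X'}\rho_N\le t)$ is negligible.*

**Proof.** For $x\in X'$ choose $l\in L$ with $\mathbb E[l(c(x,\xi)-t)]>0$. The functions
$$\varphi_j(\xi):=j\wedge\min\{l(c(x',\xi)-t):x'\in X',\ \|x'-x\|\le1/j\}$$
increase to $l(c(x,\xi)-t)$ and are bounded below by $-\Gamma_t$. Hence $\mathbb E\varphi_j>0$ for some $j$.

By compactness, there are finitely many functions $\varphi$ of this kind such that $\min_{X'}\rho_N\le t$ implies $P_N\varphi\le0$ for one of them. Each has positive mean, is bounded above, and is bounded below by $-\Gamma_t$. The law of large numbers, and Cramér's bound when gains are light, finish the proof. ■

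The next two propositions concern thresholds $t<t'$. By monotonicity it suffices to prove both when $\delta:=t'-t\le1$. If $p(t)=0$, both follow from Lemma 2.2, with $r_N=e^{-N}$ in the second. So we assume $p(t)>0$ and fix
$$\kappa:=\delta p(t)/14,\qquad A:=\log(2/\kappa),\qquad R\ge1\ \text{ with }\ \mathbb E(\Gamma_t-R)^+\le\kappa/2 .$$
The functions $g_l:=(l+R)^+$ are non-negative, non-decreasing and convex. For $Y=c(x,\xi)-\tau$ with $\tau\in\{t,t'\}$, Lemma 2.1(i) gives
$$l(Y)+R\le g_l(Y)\le l(Y)+R+(\Gamma_t-R)^+ .\tag{3.2}$$

**Proposition 3.2** *For $t<t'$ there are $C,\beta>0$ such that $\mathrm{Prob}(\vartheta_N>t')\le Ce^{-\beta\Psi_N(t)}$ for all $N$.*

**Proof.** Let $\lambda$ be $(t,N)$-admissible with decision $x$. We may assume that $N\ge A\lambda$ and that $N$ is large enough for Lemma 2.2. The remaining cases, and the case with no admissible $\lambda$, are covered by enlarging $C$.

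Put $Y:=c(x,\xi)-t'$ and $u:=A\lambda+R$. Lemma 2.2 gives $\mathbb E[l(Y)\wedge N]\le-7\kappa$. By (3.2), $\mathbb E[g_l(Y)\wedge u]\le R-6\kappa$ for all $l\in L$. Apply Lemma 3.1 with $a=\kappa/R$ and $b=\kappa/u$. Except on an event of probability at most $2\exp(-\kappa^2N/(Ru))$,
$$P_N[g_l(Y)\wedge u]\le R-4\kappa\qquad\text{for all } l\in L.\tag{3.3}$$

Next, let $V:=(\bar l(Y)\wedge N-A\lambda)^+$ and $\theta:=1/(2\lambda)$. By (2.2),
$$\mathbb E e^{\theta V}\le1+\theta\int_0^\infty e^{\theta v}\lambda^{-1}e^{-A-v/\lambda}\,dv=1+\theta\kappa\le e^{\theta\kappa}.$$
Hence $\mathrm{Prob}(P_NV>2\kappa)\le e^{-\kappa N/(2\lambda)}$. Also by (2.2), some observation has $\bar l(Y)>N$ with probability at most $(N/\lambda)e^{-N/\lambda}\le e^{-N/(2\lambda)}$.

Outside these three exceptional events, $l(Y)\le g_l(Y)\wedge u-R+V$ at every observation, and (3.3) gives $P_Nl(Y)\le0$ for all $l\in L$. Thus $\vartheta_N\le\rho_N(x)\le t'$. Since $u\le(A+R)\lambda$, the exceptional probability is at most $4e^{-\beta N/\lambda}$ with $\beta:=\kappa^2/(R(A+R))$. Taking the supremum of $N/\lambda$ completes the proof. ■

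We now prove the converse, which is the central step of the paper.

**Proposition 3.3** *Suppose that the problem is convex. For $t<t'$ there are $C>0$ and a negligible sequence $(r_N)$ such that $\mathrm{Prob}(\vartheta_N>t)\ge e^{-C\Psi_N(t')}-r_N$ for all $N$.*

**Proof.** Define the negligible sequence
$$r_N:=\mathrm{Prob}\big(P_N(\Gamma_t-R)^+>\kappa\big)+e^{-N},$$
and define $\psi$ by $e^{-\psi}=\mathrm{Prob}(\vartheta_N>t)+r_N$. Then $\psi\le N$. Fix the constants
$$\mu:=R+\kappa,\qquad\gamma:=\frac\kappa{2\mu},\qquad z:=\frac{16d\mu}\gamma,\qquad C_0:=8d\mu z .$$
We shall show that there is a constant $\psi_0\ge C_0$ with the following property: if $\psi\ge\psi_0$, then $\lambda:=C_0N/\psi$ is $(t',N)$-admissible. It follows that $\psi\le\psi_0\Psi_N(t')$ in all cases, which is the assertion.

So let $\psi\ge\psi_0$, where $\psi_0$ will be enlarged finitely many times. Then $N\ge\psi_0$ and $\lambda\in[1,N]$. Write $Y_x:=c(x,\xi)-t$ and $Y_x^i:=c(x,\xi^i)-t$. For $I\subseteq\{1,\dots,N\}$ let
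$$K(I):=\Big\{x\in X:\ \sum_{i\in I}g_l(Y^i_x)\le\mu N\ \text{ for all } l\in L\Big\}.$$
These sets are compact and convex. They shrink as $I$ grows, because $g_l\ge0$. By (3.2),
$$\mathrm{Prob}(K(\{1,\dots,N\})=\emptyset)\le e^{-\psi}.\tag{3.4}$$

Choose pairwise disjoint index sets $B_1,\dots,B_d$ of size $m:=\lfloor(1-\gamma)N/d\rfloor$ and $J_1,\dots,J_d$ of size $m':=\lfloor\gamma N/d\rfloor$. Let $B:=B_1\cup\dots\cup B_d$. For large $\psi_0$,
$$m\ge\frac N{4d},\qquad m'\ge\frac{\gamma N}{2d},\qquad\frac{\mu N}{dm}\le\mu+\kappa .$$

*Step 1: a deterministic set of decisions.* Condition on the observations indexed by $B$. By (3.4) and Markov's inequality, with probability at least $1-e^{-\psi/2}$ the conditional probability of
$$K(B)\cap K(J_1)\cap\dots\cap K(J_d)=\emptyset$$
is at most $e^{-\psi/2}$. In that case $K(B)\ne\emptyset$, and Lemma 3.2 shows that $K(B)$ meets the deterministic compact set
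$$D_0:=\{x\in X:\mathrm{Prob}(x\notin K(J_1))\le8e^{-\psi/(2d)}\}.$$

Let $D$ be the convex hull of $D_0$. By Carathéodory's theorem, each point of $D$ is a convex combination of $d$ points of $D_0$. Since $K(J_1)$ is convex, for large $\psi_0$ we obtain
$$\mathrm{Prob}(x\notin K(J_1))\le8de^{-\psi/(2d)}\le e^{-\psi/(4d)}\qquad\text{for all } x\in D,\tag{3.5}$$
$$\mathrm{Prob}(K(B)\cap D=\emptyset)\le e^{-\psi/2}.\tag{3.6}$$

*Step 2: every $x\in D$ satisfies (2.2).* Let $s\in[\lambda,N]$, $\pi:=P(\bar l(Y_x)>s)$ and $k:=\lceil\mu N/s\rceil$. Then
$$k\le\frac{2\mu N}s\le\frac\psi{4dz}\le\min\Big(\frac\psi{4d},\,m'\Big).$$
Suppose that $k$ observations in $J_1$ satisfy $\bar l(Y^i_x)>s$. Choose $l\in L$ which exceeds $s$ at the smallest of these $k$ values of $Y_x^i$. By monotonicity it exceeds $s$ at all of them. Hence $\sum_{i\in J_1}g_l(Y^i_x)>ks\ge\mu N$, and $x\notin K(J_1)$.

The set $J_1$ contains $k$ disjoint groups of at least $m'/(2k)$ indices each. Requiring one such observation in each group and using (3.5), we get
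$$\big(1-e^{-\pi m'/(2k)}\big)^k\le e^{-\psi/(4d)}.$$
Put $w:=e^{-\psi/(4dk)}\le1/e$. Since $-\log(1-w)\le2w$,
$$\pi\le\frac{4k}{m'}\,w\le\frac zs\,e^{-zs/\lambda}\le\lambda^{-1}e^{-s/\lambda}.$$
The last inequality uses $s\ge\lambda$ and $ze^{1-z}\le1$. This proves (2.2) at level $t$, and hence also at level $t'$.

*Step 3: some $x\in D$ satisfies (2.1) at level $t'$.* Put $\Lambda:=N/\sqrt\psi$ and, for $j=1,\dots,d$,
$$H_j^0:=\Big\{x\in D:\ \frac1m\sum_{i\in B_j}g_l(Y_x^i)\wedge\Lambda\le\mu+3\kappa\ \text{ for all } l\in L\Big\}.$$
Truncation destroys convexity, so we work with the convex hulls $H_j$ of the sets $H_j^0$. They are independent, identically distributed and compact.

When $K(B)\cap D\neq\emptyset$, let $\hat x$ be its point of least norm. This point is a symmetric function of the observations in $B$. Given those observations as an unordered sample, each block $B_j$ is a sample without replacement from them. The average of $g_l(Y^i_{\hat x})$ over $B$ is at most $\mu N/(dm)\le\mu+\kappa$.

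Apply Lemma 3.1 to each block, with $a:=\kappa/(\mu+\kappa)$ and $b:=\kappa/\Lambda$. It shows that $\hat x$ belongs to every $H_j^0$, except with conditional probability at most $2de^{-a\kappa m/\Lambda}$. Together with (3.6), this gives
$$\mathrm{Prob}(H_1\cap\dots\cap H_d=\emptyset)\le e^{-\psi/2}+2de^{-a\kappa\sqrt\psi/(4d)}\le16^{-d}$$
for large $\psi_0$. A second application of Lemma 3.2 yields a deterministic $x\in D$ with $\mathrm{Prob}(x\in H_1)\ge1/2$.

Let $u:=A\lambda+R\le(A+R)C_0N/\psi$. Both $u/\Lambda$ and $u/m$ can be made arbitrarily small by enlarging $\psi_0$. On the event $\{x\in H_1\}$, write $x$ as a convex combination $\sum_{j=1}^d\alpha_jx_j$ with $x_j\in H_1^0$. Every non-negative convex function $f$ on $X$ satisfies
$$f(x)\wedge u\le\sum_{j=1}^d\Big(\alpha_j+\frac u\Lambda\Big)\big(f(x_j)\wedge\Lambda\big).$$
Indeed, this follows from convexity if all $f(x_j)\le\Lambda$, and otherwise the right-hand side is at least $u$. Therefore, for each fixed $l\in L$, with probability at least $1/2$,
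$$W:=\frac1m\sum_{i\in B_1}g_l(Y_x^i)\wedge u\le\Big(1+\frac{du}\Lambda\Big)(\mu+3\kappa)\le\mu+4\kappa .$$

Since $x$ is deterministic, $\operatorname{Var}W\le(u/m)\,\mathbb EW$. If $\mathbb EW>\mu+5\kappa$, Chebyshev's inequality would give
$$\mathrm{Prob}(W\le\mu+4\kappa)\le\frac um\cdot\frac{\mu+5\kappa}{\kappa^2}<\frac12$$
for large $\psi_0$, a contradiction. Thus $\mathbb E[g_l(Y_x)\wedge u]\le R+6\kappa$, and (3.2) gives $\mathbb E[l(Y_x)\wedge A\lambda]\le6\kappa$. By Step 2,
$$\mathbb E[l(Y_x)\wedge N]\le6\kappa+\int_{A\lambda}^\infty\lambda^{-1}e^{-s/\lambda}\,ds\le7\kappa=\delta p(t)/2 .$$
For large $\psi_0$, Lemma 2.2 applies and gives $\mathbb E[l(c(x,\xi)-t')\wedge N]\le0$ for all $l\in L$. Hence $\lambda$ is $(t',N)$-admissible. ■

### 3.3 Rates for the optimal values and optimal solutions

We can now state the main results.

**Theorem 3.1** *Let $L\subseteq\mathcal L$ be non-empty and let Assumption 2.1 hold. In each assertion below, the inequality holds for all $N$, with suitable constants $C,\beta>0$ and a negligible sequence $(r_N)$.*

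*(i) For $0<\delta'<\delta$,*
$$\mathrm{Prob}(|\vartheta_N-\vartheta|>\delta)\le Ce^{-\beta\Psi_N(\vartheta+\delta')}+r_N .$$

*(ii) For each $\eta>0$ there is a $\delta>0$ such that*
$$\mathrm{Prob}\Big(\max_{x\in S_N}\operatorname{dist}(x,S)\ge\eta\Big)\le Ce^{-\beta\Psi_N(\vartheta+\delta)}+r_N .$$

*(iii) If the problem is convex and $0<\delta<\delta''$, then*
$$\mathrm{Prob}(|\vartheta_N-\vartheta|>\delta)\ge\mathrm{Prob}(\vartheta_N>\vartheta+\delta)\ge e^{-C\Psi_N(\vartheta+\delta'')}-r_N .$$

**Proof.** Part (i) combines Proposition 3.1 for $X'=X$ with Proposition 3.2. Part (iii) is Proposition 3.3.

For part (ii), let $X':=\{x\in X:\operatorname{dist}(x,S)\ge\eta\}$, which we may assume to be non-empty. By lower semicontinuity, $\min_{X'}\rho>\vartheta+2\delta$ for some $\delta>0$. If $S_N$ meets $X'$, then either $\vartheta_N>\vartheta+2\delta$ or $\min_{X'}\rho_N\le\vartheta+2\delta$. Propositions 3.2 and 3.1 bound the probabilities of these two events. ■

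We say that (PRSRP-N) *converges exponentially* if for each $\delta>0$ there are $C,\beta>0$ with $\mathrm{Prob}(|\vartheta_N-\vartheta|>\delta)\le Ce^{-\beta N}$ for all $N$. Consider the following two conditions.

**(W)** For each $t>\vartheta$ there are $x_N\in X$ such that, for all large $N$, $\mathbb E[l(c(x_N,\xi)-t)\wedge N]\le0$ for all $l\in L$, and
$$N\,P\big(\bar l(c(x_N,\xi)-t)>N\big)\to0 .$$

**(E)** For each $t>\vartheta$ there are $x\in X$ with $\rho(x)\le t$ and $\theta>0$ such that
$$\mathbb E\big[\exp\big(\theta\,\bar l(c(x,\xi)-t)\big)\big]<\infty .$$

They are the counterparts, for (PRSRP), of Feller's condition for the weak law of large numbers [7, Section VII.7] and of Cramér's condition.

**Theorem 3.2** *Let $L\subseteq\mathcal L$ be non-empty and let Assumption 2.1 hold.*

*(i) If (W) holds, then $\vartheta_N\to\vartheta$ and $\max_{x\in S_N}\operatorname{dist}(x,S)\to0$ in probability. If the problem is convex, (W) is also necessary for $\vartheta_N\to\vartheta$ in probability.*

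*(ii) Suppose that gains are light. If (E) holds, then (PRSRP-N) converges exponentially, the probability in Theorem 3.1(ii) decays exponentially, and almost surely every cluster point of sampled solutions lies in $S$. If the problem is convex, (E) is also necessary for exponential convergence.*

**Proof.** Part (i). By Theorem 3.1, it suffices to show that (W) holds if and only if $\Psi_N(t)\to\infty$ for all $t>\vartheta$.

If $\Psi_N(t)\to\infty$, choose admissible $\lambda_N$ with $N/\lambda_N\to\infty$, and let $x_N$ be the corresponding decisions. Then (2.1), and (2.2) at $s=N$, give (W).

Conversely, assume (W) and let $t'>\vartheta$. Choose $t\in(\vartheta,t')$ with $t'-t\le1$. By Lemma 2.2 we may assume $p(t)>0$. Let $(x_M)$ be given by (W) at level $t$, and put $\pi_M:=P(\bar l(c(x_M,\xi)-t)>M)$. Fix an integer $k$ and let $M:=\lceil N/k\rceil$.

For large $N$ we have $\pi_M\le M^{-1}e^{-k}$, so $x_M$ satisfies (2.2) with $\lambda=M$. Moreover,
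$$\sup_{l\in L}\mathbb E[l(c(x_M,\xi)-t)\wedge N]\le kM\pi_M\to0 .$$
By Lemma 2.2, $x_M$ satisfies (2.1) at level $t'$ for large $N$. Hence $\liminf_N\Psi_N(t')\ge k$ for every $k$.

Part (ii). Under (E), Markov's inequality gives $P(\bar l(c(x,\xi)-t)>s)\le C'e^{-\theta s}$. So one sufficiently large constant $\lambda$ is $(t,N)$-admissible for all $N\ge\lambda$. Theorem 3.1 and the Borel–Cantelli lemma give the conclusions.

Conversely, suppose that the problem is convex and that (PRSRP-N) converges exponentially. Let $t>\vartheta$. By Theorem 3.1(iii), $\liminf_N\Psi_N(t)/N>0$. Hence there are a constant $\bar\lambda$ and, for all large $N$, decisions $x_N$ which satisfy (2.1) and
$$P\big(\bar l(c(x_N,\xi)-t)>s\big)\le e^{-s/\bar\lambda}\qquad\text{for }\bar\lambda\le s\le N .$$
Let $x$ be a cluster point of $(x_N)$. Fatou's lemma, with the lower bound $-\Gamma_t$, gives $\mathbb E[l(c(x,\xi)-t)]\le0$ for all $l\in L$. Thus $\rho(x)\le t$. Since $\bar l$ is lower semicontinuous, Fatou's lemma also gives $P(\bar l(c(x,\xi)-t)>s)\le e^{-s/\bar\lambda}$ for all $s\ge\bar\lambda$. This proves (E). ■

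The hypothesis on gains cannot simply be omitted from the sufficiency statement in part (ii). If $X$ is a point and $L$ contains only the identity, then $\vartheta_N$ is a sample mean, and a heavy lower tail already prevents exponential convergence. Example 4.2 below shows that necessity can fail without convexity.

## 4 Rates for particular ambiguity sets

Let $W_1,\dots,W_K$ be bounded lotteries whose certainty equivalents are known to lie in intervals $[w_k^-,w_k^+]$. The corresponding ambiguity set in [5, Proposition 3.1] is
$$L_{ce}:=\{l\in\mathcal L:\ \mathbb E[l(w_k^--W_k)]\le l(0)\le\mathbb E[l(w_k^+-W_k)],\ k=1,\dots,K\}.$$
We normalize its members as in Section 2. Let $y_*\ge0$ be an upper bound for all the variables $w_k^\pm-W_k$. Membership in $L_{ce}$ is unaffected if a function in $\mathcal L$ is changed only to the right of $y_*$ and remains in $\mathcal L$.

**Corollary 4.1** *Let Assumption 2.1 hold and let gains be light. Then (E) holds, and hence (PRSRP-N) converges exponentially, in each of the following cases:*

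*(a) $L$ is arbitrary, and $c(x^*,\xi)$ is essentially bounded above for some $x^*\in S$;*

*(b) $L=L_{ce}\neq\emptyset$.*

**Proof.** Case (a). Let $b:=\operatorname{ess\,sup}c(x^*,\xi)$ and $t>\vartheta$. If $b\le t$, then $\bar l(c(x^*,\xi)-t)\le0$ almost surely. Otherwise $q:=P(c(x^*,\xi)-\vartheta>b-t)$ is positive, and for every $l\in L$,
$$0\ge\mathbb E[l(c(x^*,\xi)-\vartheta)]\ge q\,l(b-t)-\mathbb E\Gamma_\vartheta .$$
So $\bar l(c(x^*,\xi)-t)\le\mathbb E\Gamma_\vartheta/q$ almost surely, and (E) holds with $x=x^*$.

Case (b). If $l\in L_{ce}$, then $l+j(\,\cdot-y_*)^+\in L_{ce}$ for all $j\ge0$. For $x^*\in S$ this gives
$$\mathbb E[l(c(x^*,\xi)-\vartheta)]+j\,\mathbb E(c(x^*,\xi)-\vartheta-y_*)^+\le0\qquad\text{for all } j .$$
Hence $c(x^*,\xi)\le\vartheta+y_*$ almost surely, and case (a) applies. ■

**Remark 4.1** Corollary 4.1(a) contains [5, Theorem 5.2]. To see this, take $N=1$ in their condition (C1). For every $\epsilon>0$ it requires $|l(0)|\le\epsilon$, and it requires $|l(c(x,\xi)-t)|\le\epsilon$ for all $t$ in an interval and almost all $\xi$ outside a compact set. Thus $l(0)=0$, and the set $\{|l|\le\epsilon\}$ shrinks to the origin as $\epsilon\to0$. For small $\epsilon$ the complement of the compact set must therefore be null. Their jointly continuous cost is then bounded, and their Slater condition gives $\vartheta<\infty$. Corollary 4.1(b) shows in addition that, when $\vartheta<\infty$ and gains are light, $L_{ce}$ needs no growth restriction for exponential convergence.

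A growth restriction is still useful, because it can make $\vartheta$ finite when costs are unbounded. With the exponential specification proposed in [5, Section 3], the normalized members of $L_{ce}\cap L_{bnd}$ are the $l\in L_{ce}$ such that
$$l(y)\le\phi(y):=e^{\nu(y+1)}-1\qquad\text{for all } y\ge0,$$
where $\nu>0$ is fixed.

We write $a_N\asymp b_N$ if $a_N/b_N$ stays between two positive constants for large $N$. To bound $\Psi_N$ from above, take $s=N$ in (2.2) and use $ve^{-v}\le e^{-v/2}$. This gives
$$\Psi_N(t)\le\max\Big\{1,\ -2\log\Big(N\inf_{x\in X}P\big(\bar l(c(x,\xi)-t)>N\big)\Big)\Big\}.\tag{4.1}$$

**Corollary 4.2** *Let $X$ be the unit simplex and $c(x,\xi)=-x^T\xi$, where $\xi$ is Gaussian with positive definite covariance matrix. Let $L=L_{ce}\cap L_{bnd}$ be as above and non-empty. Then, for every $\delta>0$,*
$$-\log\mathrm{Prob}(|\vartheta_N-\vartheta|>\delta)\asymp(\log N)^2 .$$

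**Proof.** The problem is convex and gains are light. For $x\in X$ and $l\in L$,
$$\mathbb E[l(c(x,\xi)-t)]\le\mathbb E[\phi(c(x,\xi)-t)\mathbb 1_{\{c(x,\xi)>t\}}]-P(c(x,\xi)\le t-1).$$
The right-hand side is negative for large $t$, so $\vartheta<\infty$.

Fix $l_0\in L$, and let $h_a$ be the tangent to $\phi$ at $a$. For large $a$, its slope exceeds one and $h_a(y_*)\le y_*-1$. By Lemma 2.1(i), $h_a\le l_0$ on $(-\infty,y_*]$. Hence $\max(l_0,h_a)\in L$, which shows that $\bar l(a)=\phi(a)$ for all large $a$.

On $X$, the mean of $c(x,\xi)$ is bounded and its variance lies between two positive constants. For each $t$ we therefore have, uniformly in $x\in X$,
$$-\log P\big(\bar l(c(x,\xi)-t)>s\big)\asymp(\log s)^2\qquad(s\to\infty).$$
By (4.1), $\Psi_N(t)=O((\log N)^2)$. Conversely, let $t>\vartheta$ and $x\in S$. For a small constant $b>0$ and large $N$, the number $\lambda=N/(b(\log N)^2)$ satisfies
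$$P\big(\bar l(c(x,\xi)-t)>\lambda\big)\le\lambda^{-1}e^{-N/\lambda},$$
so it is admissible. Thus $\Psi_N(t)\asymp(\log N)^2$ for all $t>\vartheta$, and Theorem 3.1 applies. ■

The next example shows that ambiguity alone can slow down or destroy convergence.

**Example 4.1** Let $X$ be a point, let the cost be a standard exponential variable $\xi$, and let
$$L=\{y\mapsto y+h(a)(y-a)^+:\ a\ge0\}.$$
For $t\ge0$, the expected loss of the member indexed by $a$ is $1-t+h(a)e^{-a-t}$. So $\vartheta<\infty$ for each choice of $h$ below, and the Slater condition, (C2) and (C3) of [5] all hold. Each member of $L$ is Lipschitz, and on its own it gives exponential convergence by Theorem 3.2.

For the whole set $L$, the table lists the outcome for every $t>\vartheta$ and $\delta>0$. The upper estimates of $\Psi_N$ come from (4.1), and the lower ones from substituting $\lambda=N/(b\times\text{stated order})$, with $b$ small, into (2.2).

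| $h(a)$ | order of $\bar l(y)$ | order of $\Psi_N(t)$ | $\mathrm{Prob}(\lvert\vartheta_N-\vartheta\rvert>\delta)$ |
|---|---|---|---|
| $a^q$, $q>0$ | $y^{q+1}$ | $N^{1/(q+1)}$ | $\exp(-\Theta(N^{1/(q+1)}))$ |
| $e^{\gamma a}$, $0<\gamma<1$ | $e^{\gamma y}$ | $\log N$ | $N^{-\Theta(1)}$ |
| $e^{a}$ | $e^{y}$ | $1$ | positive lower limit |

In the last row all members of $L$ assign the same risk to the true cost, and yet (PRSRP-N) is inconsistent.

**Example 4.2** Let $X=[0,1]$ and let $L$ contain only the identity. Let $\xi=(U,V)$ have independent components, with $U$ uniform on $[0,1]$ and $P(V>v)=2/v$ for $v\ge2$. Write $|\cdot|_\circ$ for the distance to the nearest integer, and put
$$c(x,\xi):=V\,(1-V|x-U|_\circ)^+ .$$
Then $\mathbb E[c(x,\xi)]=1$ for every $x$, and $\int_0^1c(x,\xi)\,dx=1$ for every $\xi$. Hence $\vartheta_N\le1=\vartheta$ for every sample. Since $G=0$, Proposition 3.1 gives exponential convergence. However, for every $x$ and $s\ge1$,
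$$P(c(x,\xi)>s)\ge\mathbb E[V^{-1}\mathbb 1_{\{V>2s\}}]=\frac1{4s^2},$$
so (E) fails. Convexity therefore cannot be removed from Theorem 3.1(iii) or from the necessity statement in Theorem 3.2(ii).

## 5 Conclusion

Under Assumption 2.1, the accuracy of SAA for a convex preference robust shortfall risk problem is governed by the tail of the envelope $\bar l$ at decisions that satisfy the truncated risk constraint (2.1). This gives an exact criterion for consistency with any ambiguity set. With light gains it also gives an exact criterion for exponential convergence, and it determines the order of the logarithm of the error probability in polynomial and intermediate regimes, up to an arbitrarily small change of the tolerance. We have not identified the sharp constant in the exponent, and we have not treated tolerances that shrink with $N$.

## A Proofs of Section 2

### A.1 Proof of Lemma 2.1

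Part (i). The identity is the chord of $l$ through $-1$ and $0$. By convexity, $l(y)\ge y$ outside $(-1,0)$. On $[-1,0]$, monotonicity gives $l(y)\ge-1\ge y-1$. The second claim follows from $c\ge-G$.

Part (ii). Convexity gives $l(y)-l(y-\delta)\ge l(0)-l(-\delta)$ and $l(-\delta)\le\delta\,l(-1)=-\delta$.

Part (iii). If $\rho(x)\le t$, then $\mathbb E[l(c(x,\xi)-\tau)]\le0$ for all $\tau>t$ and $l\in L$. Let $\tau\downarrow t$ and use monotone convergence, which applies by part (i). The converse implication is the definition of $\rho$. Fatou's lemma now shows that the sets $\{\rho\le t\}$ are closed. Part (i) gives $\rho\ge-1-\mathbb EG$. Since $X$ is compact and $\vartheta<\infty$, the minimum is finite and attained. The same arguments apply to $P_N$, for which $\rho_N(x)\le\max_{i\le N}c(x,\xi^i)<\infty$. ■

### A.2 Proof of Lemma 2.2

The function $x\mapsto P(c(x,\xi)>t)$ is lower semicontinuous by Fatou's lemma, so its infimum is attained. If $p(t)=0$, some $x\in X$ satisfies $c(x,\xi)\le t$ almost surely. Then $\rho_N(x)\le t$ almost surely, and $\lambda=1$ is $(t',N)$-admissible for every $t'\ge t$.

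Suppose that $p(t)>0$, and put $Y:=c(x,\xi)-t$. By Lemma 2.1(i),
$$N\,P(l(Y)>N)\le\mathbb E[l(Y)\wedge N]+\mathbb E\Gamma_t\le1+\mathbb E\Gamma_t .$$
Hence the event $\{Y>0,\ l(Y)\le N\}$ has probability at least $p(t)/2$. On this event, Lemma 2.1(ii) gives $l(Y-\delta)\wedge N\le l(Y)\wedge N-\delta$. Elsewhere, $l(Y-\delta)\wedge N\le l(Y)\wedge N$ by monotonicity. Taking expectations proves the claim. ■
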